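\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]

\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ub}{\underline{\beta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{\pi}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Geometric ergodicity from a single MH reversiblization]{Geometric ergodicity of non-reversible Markov chains from a single Metropolis-Hastings reversiblization}
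\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choi proved that a Markov kernel $P$ is geometrically ergodic if the two Metropolis-Hastings (MH) reversiblizations of $P^n$ converge geometrically in $L^2(\pi)$-operator norm as $n\to\infty$. We show that a spectral gap of these two kernels for one value of $n$ is enough, and that the supremum over $n$ in Choi's rate can be replaced by an infimum. The resulting rate is exact for every finite ergodic chain. The proof bounds the numerical radius of $P^n$ by the spectra of the MH kernels, with constant one. For even $n$, a right spectral gap of the classical Metropolis kernel alone suffices. We also determine exactly when Choi's hypothesis holds, which settles his question on uniformly ergodic chains, and we show that a local form of it characterizes geometric ergodicity.
\smallskip

\noindent\textbf{AMS 2020 subject classifications}: Primary 60J05, 60J10; Secondary 47A12, 37A25

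\noindent\textbf{Keywords}: non-reversible Markov chain; Metropolis-Hastings reversiblization; geometric ergodicity; numerical radius; mixing time
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $P$ be a Markov kernel on a general state space $\X$, with stationary distribution $\pi$ and time-reversal $P^*$. When $P=P^*$, geometric ergodicity amounts to a spectral gap in $L^2(\pi)$, see \cite{RR97} and \cite{RT01}. Without reversibility the spectral theorem is unavailable. Three ways around this are relevant here.

The first builds self-adjoint operators from sums and products of $P$ and $P^*$. It includes the reversiblizations of \cite{Fill91}, the pseudo-spectral gap of \cite{Paulin15}, which is based on $P^{*k}P^k$, and the dilations of \cite{WK24}. In the same direction, \cite{Cha23} uses the singular values of the generator, and \cite{EL26} describe relaxation times by those of the two-point motion.

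The second changes the setting. \cite{KM12} work in weighted $L^\infty$ spaces, and show that a geometrically ergodic chain may have no $L^2(\pi)$ gap. \cite{WK09} replace reversibility by a bound on the density of $P^n$ with respect to $P^{*n}$, and then obtain an $L^2(\pi)$ gap from the conductance of $P^{2n}$.

The third, which we pursue, is due to \cite{Choi20}. It uses two Metropolis-Hastings (MH) kernels $M_1(P^n)$ and $M_2(P^n)$, which agree off the diagonal with the minimum and the maximum of $P^n$ and $P^{*n}$. Write $\Lambda$ and $\lambda$ for the top and the bottom of the spectrum on functions of mean zero, and let
\begin{equation}\label{eq:bn}
\begin{gathered}
b_n:=\max\{\Lambda(M_1(P^n)),\,|\lambda(M_2(P^n))|\},\\
\C:=\{n\in\mathbb N: b_n<1\},\qquad \beta^{MH}:=\sup_{n\in\C}b_n^{1/n},
\end{gathered}
\end{equation}
with $\beta^{MH}:=1$ if $\C$ is empty. The MH-spectral gap is $1-\beta^{MH}$. The main result of \citet[Theorem 5.3]{Choi20} concerns $\phi$-irreducible aperiodic chains with transition densities. It states that $P$ and $P^*$ are geometrically ergodic under the hypothesis
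\begin{equation}\label{eq:H}
\mathbb N\setminus\C\ \text{is finite}\quad\text{and}\quad\beta^{MH}<1,\tag{H}
\end{equation}
and the rate given there is $\beta^{MH}$. That paper leaves open whether \eqref{eq:H} holds when $P$ and $P^*$ are uniformly ergodic, and whether the MH kernels characterize geometric ergodicity. \cite{CH20} later studied the two kernels for finite chains in continuous time, but we know of no subsequent improvement of this theorem. We prove the following.

\begin{enumerate}
\item \emph{One power suffices} (Theorem \ref{thm:one}). Hypothesis \eqref{eq:H} can be replaced by $\C\neq\emptyset$, and the rate $\beta^{MH}$ by
\[
\ub:=\inf_{n\in\mathbb N}b_n^{1/n}.
\]
For finite ergodic chains $\ub$ equals the second largest eigenvalue modulus, so it cannot be improved.

\item \emph{One kernel suffices} (Theorem \ref{thm:first}). If $M_1(P^n)$ has right spectral gap $\gamma_n>0$ for a single even $n$, then $P$ relaxes in $L^2(\pi)$ within $O(n/\gamma_n)$ steps. Nothing is required of $M_2$, and no laziness is assumed. For odd $n$ the only obstruction is the point $-1$ in the spectrum of $P$.

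\item \emph{Converses} (Theorems \ref{thm:conv} and \ref{thm:local}). Hypothesis \eqref{eq:H} holds exactly when $P^n$ converges geometrically in $L^2(\pi)$ and $\|P^n(x,\cdot)-P^{*n}(x,\cdot)\|_{TV}$ decays geometrically, uniformly in almost every $x$. In particular it holds when $P$ and $P^*$ are uniformly ergodic. It is not necessary for geometric ergodicity, but it becomes necessary and sufficient once the MH kernels are compressed to a suitable set.
\end{enumerate}

The first two results lead to an $L^2(\pi)$ gap, so the chains they cover also have a positive pseudo-spectral gap. The rate in the first can nevertheless beat the multiplicative reversiblization of the same power, see Example \ref{ex:hexagon}. The local characterization also covers chains with no $L^2(\pi)$ gap.

Section \ref{sec:prelim} contains notation and the results that we quote. In Section \ref{sec:MH} we prove two-sided bounds relating the MH kernels to the numerical radius. Section \ref{sec:main} gives the main results, then their proofs, and finally examples.

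\section{Preliminaries}\label{sec:prelim}

Throughout, $(\X,\mathcal F)$ is countably generated, $\pi P=\pi$, and $P^*$ is a Markov kernel with $\pi(dx)P^*(x,dy)=\pi(dy)P(y,dx)$. Densities, irreducibility and aperiodicity are assumed only where stated. We work on the complex space $L^2(\pi)$ with $\ip fg=\int f\bar g\,d\pi$ and norm $\|\cdot\|_\pi$, and $\|\cdot\|$ is the operator norm. The subspace $L^2_0(\pi)$ of functions of mean zero is assumed to be non-trivial. Let $\Pi(x,\cdot):=\pi$, so that $(P-\Pi)^k=P^k-\Pi$ for $k\ge1$. The spectral radius of $P$ on $L^2_0(\pi)$ is
\[
\rho:=\lim_{k\to\infty}\|P^k-\Pi\|^{1/k}.
\]

\subsection{Notions of ergodicity}
Let $\|\mu-\nu\|_{TV}:=\sup_A|\mu(A)-\nu(A)|$ and
\[
e_k(x):=\|P^k(x,\cdot)-\pi\|_{TV},\qquad e_k^*(x):=\|P^{*k}(x,\cdot)-\pi\|_{TV}.
\]
The mixing time is $t_{mix}(\epsilon):=\min\{k:\sup_xe_k(x)\le\epsilon\}$.

\begin{definition}[Geometric and uniform ergodicity]
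Let $0<r<1$. We call $P$ \emph{geometrically ergodic} with rate $r$ if $\|\mu P^k-\pi\|_{TV}=O(r^k)$ for every probability measure $\mu$ with $d\mu/d\pi\in L^2(\pi)$. It is \emph{$\pi$-a.e.\ geometrically ergodic} with rate $r$ if $e_k(x)=O(r^k)$ for $\pi$-a.e.\ $x$. It is \emph{uniformly ergodic} if $\sup_xe_k(x)=O(r^k)$ for some $r<1$.
\end{definition}

\begin{rk}
The restriction on $\mu$ is that of \cite{RR97}. It is not written in \citet[Definition 5.2]{Choi20}, but it is needed already for reversible chains with a gap. For instance, the walk $Z$ of Example \ref{ex:mixture} does not converge geometrically from a law with polynomial tails.
\end{rk}

If $\mu$ has density $g$, then $\mu P^k$ has density $P^{*k}g$. Hence
\begin{equation}\label{eq:L2TV}
\|\mu P^k-\pi\|_{TV}\le\tfrac12\|g\|_\pi\,\|P^k-\Pi\|,
\end{equation}
and the same bound holds for $P^*$. Moreover $\pi(e_k)=\pi(e_k^*)$, since both equal the total variation distance between $\pi(dx)P^k(x,dy)$ and $\pi\otimes\pi$. Consequently,
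\begin{equation}\label{eq:V}
\pi(e_k)=O(s^k)\ \text{and}\ s<r\quad\Longrightarrow\quad V_r:=\sum_{k\ge1}r^{-k}(e_k+e_k^*)\in L^1(\pi).
\end{equation}
If $r<1$, then $P$ and $P^*$ are in this case $\pi$-a.e.\ geometrically ergodic with rate $r$.

The next statement is contained in \citet[Theorem 1 and Lemma 4.1]{GLR24}; for (iv), combine their condition (xi) with \eqref{eq:V}. Its main implication goes back to \cite{NT78}. A set $A$ is \emph{small} if $\pi(A)>0$ and, for some $m$, the measures $P^m(x,\cdot)$, $x\in A$, dominate a common non-zero measure.

\begin{theorem}\label{thm:known}
Suppose that $P$ is $\phi$-irreducible and aperiodic. Then every set of positive $\pi$-measure contains a small set, and the following are equivalent:
\begin{enumerate}[label={\upshape(\roman*)}]
\item $P$ is geometrically ergodic;
\item $P$ is $\pi$-a.e.\ geometrically ergodic;
\item $\|\pi(\cdot\mid A)P^k-\pi\|_{TV}=O(r^k)$ for some small set $A$ and some $r<1$;
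\item $\pi(e_k)=O(r^k)$ for some $r<1$.
\end{enumerate}
\end{theorem}

\subsection{The numerical radius}
For a bounded operator $T$ on a complex Hilbert space, let $w(T):=\sup_{\|f\|=1}|\langle Tf,f\rangle|$. This is at least the spectral radius of $T$, and
\begin{equation}\label{eq:Berger}
w(T)\le\|T\|\le2w(T),\qquad w(T^j)\le w(T)^j\quad(j\in\mathbb N).
\end{equation}
The last bound is Berger's power inequality, see \cite{Pearcy66}. Numerical ranges of Markov operators have been used before, for example by \cite{CL16} in connection with the sector condition.

\section{Metropolis-Hastings reversiblizations and the numerical radius}\label{sec:MH}

Fix $n\in\mathbb N$. Suppressing $n$ from the notation, put
\[
S:=\tfrac12(P^n+P^{*n}),\qquad D(x):=\|P^n(x,\cdot)-P^{*n}(x,\cdot)\|_{TV}\le1.
\]

\begin{definition}[The MH kernels]
With $\wedge$ and $\vee$ denoting the minimum and maximum of measures,
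\begin{align*}
M_1(P^n)(x,\cdot)&:=P^n(x,\cdot)\wedge P^{*n}(x,\cdot)+D(x)\delta_x,\\
M_2(P^n)(x,\cdot)&:=P^n(x,\cdot)\vee P^{*n}(x,\cdot)-D(x)\delta_x.
\end{align*}
\end{definition}

When densities exist, these are the kernels of \cite{Choi20}. The first is the Metropolis chain with proposal $P^n$ and target $\pi$, and $D$ is its rejection probability.

Since $\mathcal F$ is countably generated, there is a jointly measurable $a:\X^2\to[-1,1]$ with $P^n(x,dy)=(1+a(x,y))S(x,dy)$. Then $P^{*n}(x,dy)=(1-a(x,y))S(x,dy)$. The measure $\omega(dx,dy):=\pi(dx)S(x,dy)$ is symmetric, and $(1-a)\omega$ is the transpose of $(1+a)\omega$. Thus
\begin{equation}\label{eq:anti}
a(y,x)=-a(x,y)\quad\omega\text{-a.e.}
\end{equation}
Let $B(x,dy):=|a(x,y)|S(x,dy)$, so that $B(x,\X)=D(x)$, and let $Lf:=Df-Bf$. Then
\[
M_1(P^n)=S+L,\qquad M_2(P^n)=S-L.
\]
These operators are self-adjoint and fix constants. By the symmetry of $\omega$ and $|a|\omega$,
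\begin{align}
\ip{Lf}f&=\frac12\int|f(x)-f(y)|^2|a|\,d\omega\le2\int D|f|^2\,d\pi,\label{eq:L}\\
\ip{(I-M_1(P^n))f}f&=\frac12\int|f(x)-f(y)|^2(1-|a|)\,d\omega.\label{eq:Dir}
\end{align}

\begin{definition}[Compression to a set]
For $K\in\mathcal F$ with $\pi(K)>0$, let $U_K$ be the set of unit vectors of $L^2(\pi)$ that vanish outside $K$, and put
\begin{gather*}
b_n(K):=\max_{i=1,2}\ \sup_{f\in U_K}|\ip{(M_i(P^n)-\Pi)f}f|,\\
w_n(K):=\sup_{f\in U_K}|\ip{(P^n-\Pi)f}f|,\qquad d_n(K):=\esssup_{x\in K}D(x).
\end{gather*}
Essential suprema refer to $\pi$. We omit $K$ when $K=\X$.
\end{definition}

As $L$ is positive semidefinite, $M_2(P^n)\le M_1(P^n)$ as operators, so $b_n(\X)$ is the number $b_n$ in \eqref{eq:bn}. For the same reason,
\begin{equation}\label{eq:var}
b_n(K)=\sup_{f\in U_K}\Big(|\ip{(S-\Pi)f}f|+\ip{Lf}f\Big).
\end{equation}

The Peskun ordering used by \cite{Choi20} places the real part of $\ip{P^nf}f$ between the quadratic forms of the two MH kernels. The next result shows that they control its modulus as well. It also determines $b_n(K)$ up to a factor $3$.

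\begin{theorem}\label{thm:key}
For every $n\in\mathbb N$ and every $K$ with $\pi(K)>0$,
\[
\max\{w_n(K),d_n(K)\}\le b_n(K)\le w_n(K)+2d_n(K)\le3\esssup_K\,(e_n+e_n^*).
\]
\end{theorem}

\begin{proof}
Write $b=b_n(K)$. We first show that $d_n(K)\le b$. Let $\mathcal P_j$ be the finite partition generated by the first $j$ generators of $\mathcal F$, and let $\Delta_j:=\bigcup_{A\in\mathcal P_j}A\times A$. These sets decrease to the set of pairs that $\mathcal F$ does not separate. For such a pair, measurability gives $a(x,y)=a(x,x)=a(y,x)$. By \eqref{eq:anti}, it follows that $\int_{\Delta_j}|a|\,d\omega\to0$.

Let $t<d_n(K)$ and $E:=\{x\in K:D(x)>t\}$, so that $\pi(E)>0$. With independent uniform signs $\xi_A$, the function $f:=\pi(E)^{-1/2}\sum_{A\in\mathcal P_j}\xi_A\1_{A\cap E}$ belongs to $U_K$. Using \eqref{eq:var} and averaging over the signs, we get
\[
b\ge\E\ip{Lf}f=\frac1{\pi(E)}\left(\int_ED\,d\pi-\int_{\Delta_j\cap(E\times E)}|a|\,d\omega\right).
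\]
Letting $j\to\infty$ gives $b\ge t$, and so $d_n(K)\le b$.

Next we show that $w_n(K)\le b$. Fix $f\in U_K$ and put
\[
z(x,y):=f(y)\overline{f(x)},\quad s:=\ip{(S-\Pi)f}f,\quad\ell:=\ip{Lf}f,\quad\delta:=\int D|f|^2\,d\pi.
\]
The number $s$ is real. Since $\re z$ is symmetric, \eqref{eq:anti} yields
\[
\ip{(P^n-\Pi)f}f=s+iv,\qquad v:=\int a\,\im z\,d\omega.
\]
We have $\int|a|\re z\,d\omega=\delta-\ell$. Also $\int|a||z|\,d\omega\le\delta$, because $2|z|\le|f(x)|^2+|f(y)|^2$. Therefore
\[
(\delta-\ell)^2+v^2\le\left|\int\big(\re z+i|\im z|\big)|a|\,d\omega\right|^2\le\delta^2,
\]
that is, $v^2\le2\delta\ell-\ell^2$. The first step gives $\delta\le b$, and \eqref{eq:var} gives $|s|\le b-\ell$. Hence
\[
s^2+v^2\le(b-\ell)^2+2b\ell-\ell^2=b^2.
\]

The second inequality of the theorem follows from \eqref{eq:var}, since $|s|\le w_n(K)$ and, by \eqref{eq:L}, $\ell\le2d_n(K)$.

Finally, $D\le e_n+e_n^*$. The variation measure of $\pi(dx)P^n(x,dy)-\pi(dx)\pi(dy)$ has marginals $2e_n\pi$ and $2e_n^*\pi$. Integrating $2|z|\le|f(x)|^2+|f(y)|^2$ against it gives $|s+iv|\le\int(e_n+e_n^*)|f|^2\,d\pi$. This proves the last inequality.
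\end{proof}

\section{Geometric ergodicity and mixing time}\label{sec:main}

\subsection{Main results}

Recall that $\ub=\inf_nb_n^{1/n}$. If $\C\ne\emptyset$, then $\ub<1$ and $\ub\le\beta^{MH}$. Our first result therefore weakens the hypothesis of \citet[Theorem 5.3]{Choi20} and improves its rate.

\begin{theorem}[One power suffices]\label{thm:one}
For all integers $k\ge n\ge1$,
\begin{equation}\label{eq:one}
\|P^k-\Pi\|\le2\,b_n^{\lfloor k/n\rfloor}.
\end{equation}
In particular $\rho\le\ub$. If $\C\ne\emptyset$, then the following hold.
\begin{enumerate}[label={\upshape(\roman*)}]
\item $P$ and $P^*$ are geometrically ergodic with every rate $r\in(\ub,1)$.
\item If $P$ is $\phi$-irreducible and aperiodic, they are $\pi$-a.e.\ geometrically ergodic.
\item If $P(x,\cdot)\ll\pi$ for all $x$, they are $\pi$-a.e.\ geometrically ergodic with every rate $r\in(\ub,1)$.
\end{enumerate}
\end{theorem}

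The absolute continuity in (iii) follows from the standing assumptions of \cite{Choi20}.

The kernel $M_2$ need not be Markovian, and its spectrum can reach below $-1$ for every $n$, as in Example \ref{ex:rotation}. The next result does without it. Let
\[
\gamma_n:=1-\Lambda(M_1(P^n))\in[0,2]
\]
be the right spectral gap of the Metropolis chain with proposal $P^n$.

\begin{theorem}[One kernel suffices]\label{thm:first}
Suppose that $\gamma_n>0$ for some $n\in\mathbb N$.
\begin{enumerate}[label={\upshape(\roman*)}]
\item We have $\rho<1$ if and only if $-1$ is not in the $L^2(\pi)$-spectrum of $P$.
\item If $n$ is even, then $\rho<1$, and for all $k\in\mathbb N$,
\[
\|P^k-\Pi\|\le2\left(1-\frac{\gamma_n}{34}\right)^{\lfloor2k/n\rfloor}.
\]
\end{enumerate}
Whenever $\rho<1$, statements {\upshape(i)--(iii)} of Theorem \ref{thm:one} hold with $\rho$ in place of $\ub$.
\end{theorem}

\begin{rk}
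For reversible $P$ we have $b_n=\rho^n$ and $\gamma_2=1-\rho^2$. So the rate in \eqref{eq:one} is attained, and the linear dependence on $\gamma_2$ is of the right order. We have not optimized the constant $34$.

The closest earlier result to Theorem \ref{thm:first} is \citet[Theorem 2]{WK09}, which assumes that the density of $P^j$ with respect to $P^{*j}$ is bounded above and away from zero. Under that assumption, the Dirichlet form \eqref{eq:Dir} with $n=2j$ is comparable to that of $P^{2j}$. Their sufficient condition, positive conductance of $P^{2j}$, then gives $\gamma_{2j}>0$ by Cheeger's inequality. Theorem \ref{thm:first} needs no absolute continuity between the forward and reversed kernels.
\end{rk}

We turn to converses. The first identifies the chains that satisfy \eqref{eq:H}. Its last sentence answers the question raised after Theorem 5.4 of \cite{Choi20}.

\begin{theorem}[The exact scope of \eqref{eq:H}]\label{thm:conv}
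We have
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}b_n^{1/n}=\max\Big\{\rho,\ \limsup_{n\to\infty}d_n^{1/n}\Big\},
\end{equation}
and \eqref{eq:H} holds if and only if this number is less than $1$. If $P$ is uniformly ergodic, then \eqref{eq:H} holds if and only if $\esssup e_k^*=O(r^k)$ for some $r<1$. In particular, the MH-spectral gap is positive whenever $P$ and $P^*$ are uniformly ergodic.
\end{theorem}

Thus \eqref{eq:H} is the case $K=\X$ of condition (ii) below. Allowing other sets gives a characterization. We write $\chi^2(\mu):=\|d\mu/d\pi-1\|_\pi^2$.

\begin{theorem}[Characterization of geometric ergodicity]\label{thm:local}
If the probability measure $\mu$ has a density $g\in L^2(\pi)$ that vanishes outside $K$, then for all $n\in\mathbb N$,
\begin{equation}\label{eq:local}
\chi^2(\mu P^n)+\chi^2(\mu P^{*n})\le\big(2b_{2n}(K)+4b_n(K)\big)\|g\|_\pi^2.
\end{equation}
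If $P$ is $\phi$-irreducible and aperiodic, the following are equivalent:
\begin{enumerate}[label={\upshape(\roman*)}]
\item $P$ is geometrically ergodic;
\item $\limsup_nb_n(K)^{1/n}<1$ for some $K$ with $\pi(K)>0$;
\item there are $r<1$ and increasing sets $K_j$ with $\pi(K_j)\to1$ such that $b_n(K_j)=O(r^n)$ for each $j$.
\end{enumerate}
\end{theorem}

The equivalence rests on the classical small set criterion in Theorem \ref{thm:known}. The MH kernels supply the explicit bound \eqref{eq:local}, which involves no minorization or drift constants.

Finally, we specialize to finite chains.

\begin{corollary}\label{cor:finite}
Suppose that $\X$ is finite and $P$ is irreducible and aperiodic. Then
\[
\ub=\lim_{n\to\infty}b_n^{1/n}=\rho<1,
\]
hypothesis \eqref{eq:H} holds, and the supremum defining $\beta^{MH}$ is attained. Moreover, with $\pi_{min}:=\min_x\pi(x)$ and $\epsilon\in(0,1)$,
\[
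t_{mix}(\epsilon)\le\inf_{n\in\C}\left\{n+\frac{\log\big(1/(\epsilon\sqrt{\pi_{min}})\big)}{1-b_n^{1/n}}\right\}.
\]
\end{corollary}

The bound of \citet[Corollary 5.1]{Choi20} has the denominator $1-\beta^{MH}$, which depends on infinitely many powers of $P$. Here each single $n\in\C$ gives a rigorous bound, with a denominator at least as large. That the supremum is attained was assumed without proof in the numerical examples of that paper.

\subsection{Proofs}

We begin with two lemmas. The first transfers an $L^2(\pi)$ rate to almost every starting point. It is a truncation argument of a kind familiar from the theory of quasi-compact kernels.

\begin{lemma}\label{lem:pointwise}
If $P(x,dy)=p(x,y)\pi(dy)$, then $\pi(e_k)=O(r^k)$ for every $r>\rho$.
\end{lemma}

\begin{proof}
Fix $s\in(\rho,r)$ and $j$ with $\|P^j-\Pi\|<s^j$. For $t>0$, let $G(x,dy):=\min\{p(x,y),t\}\pi(dy)$ and $R:=P-G$. Then $\pi(R\1)\to0$ as $t\to\infty$. If $f\ge0$, $\|f\|_\pi=1$ and $u>0$, then
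\[
R^jf\le uR\1+P^j(f\1_{\{f>u\}}),\qquad\pi(f\1_{\{f>u\}})\le1/u.
\]
Since $R$ is a non-negative kernel with $R\1\le1$, we obtain
\[
\|R^j\|\le u\sqrt{\pi(R\1)}+1/u+\|P^j-\Pi\|.
\]
Choose $u$ and then $t$ so large that the right side is less than $s^j$. There is then $C<\infty$ with $\|R^i\|\le Cs^i$ and $\|P^i-\Pi\|\le Cs^i$ for all $i\ge0$. Expanding $P^k$ according to the first factor $G$ and multiplying by $I-\Pi$ gives
\[
P^k-\Pi=R^k(I-\Pi)+\sum_{i=0}^{k-1}R^iG\,(P^{k-1-i}-\Pi).
\]
The measure $R^iG(x,\cdot)$ has a density bounded by $tR^i\1(x)$. By the Cauchy-Schwarz inequality,
\[
e_k\le R^k\1+Ct\sum_{i=0}^{k-1}s^{k-1-i}R^i\1.
\]
As $\pi(R^i\1)\le\|R^i\|$, integration yields $\pi(e_k)=O(ks^k)$.
\end{proof}

For the second lemma, let $(X_k)$ be the stationary chain with kernel $P$. For $g\in L^2(\pi)$ and $|\theta|=1$, put
\[
\eta(g,\theta):=\big(\E|g(X_1)-\theta g(X_0)|^2\big)^{1/2},\qquad\Var_\pi(g):=\|g-\pi(g)\|_\pi^2.
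\]

\begin{lemma}\label{lem:phase}
For all $n\in\mathbb N$, $g\in L^2(\pi)$ and $|\theta|=1$,
\[
|1+\theta^n|^2\,\gamma_n\Var_\pi(g)\le2n^2\eta(g,\theta)^2,\qquad|1-\theta|\,|\pi(g)|\le\eta(g,\theta).
\]
\end{lemma}

\begin{proof}
Let $F(x,y):=g(y)-\theta^ng(x)$. By telescoping and stationarity, $\E|F(X_0,X_n)|^2\le n^2\eta(g,\theta)^2$. The measure $m:=(1-|a|)\omega$ is symmetric, and it is dominated by the law $(1+a)\omega$ of $(X_0,X_n)$. Since
\[
(1+\theta^n)(g(y)-g(x))=F(x,y)-F(y,x),
\]
we get
\[
|1+\theta^n|^2\int|g(y)-g(x)|^2\,dm\le4n^2\eta(g,\theta)^2.
\]
By \eqref{eq:Dir} the integral is at least $2\gamma_n\Var_\pi(g)$, which gives the first inequality. The second holds because $(1-\theta)\pi(g)=\E[g(X_1)-\theta g(X_0)]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Let $j=\lfloor k/n\rfloor$. As $P$ is a contraction, \eqref{eq:Berger} gives
\begin{equation}\label{eq:power}
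\|P^k-\Pi\|\le\|(P^n-\Pi)^j\|\le2w_n^{\,j}.
\end{equation}
Theorem \ref{thm:key} gives $w_n\le b_n$. This proves \eqref{eq:one}, and hence $\rho\le\ub$.

Now suppose only that $\rho<1$. By \eqref{eq:L2TV}, statement (i) holds for every $r\in(\rho,1)$. Statement (ii) follows from (i), Theorem \ref{thm:known}(iv) and \eqref{eq:V}. Statement (iii), again for every $r\in(\rho,1)$, follows from Lemma \ref{lem:pointwise} and \eqref{eq:V}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:first}]
We double the argument of a test function, as in the classical proofs that the peripheral spectrum of a positive operator is cyclic, see \citet[Chapter V]{Sch74}. Let $\Phi(z):=z^2/|z|$ and $\Phi(0):=0$. If $\varphi$ is the angle between $z$ and $z'$, then
\begin{align*}
|\Phi(z)-\Phi(z')|^2&=(|z|-|z'|)^2+4|z||z'|\sin^2\varphi\\
&\le4\big((|z|-|z'|)^2+4|z||z'|\sin^2(\varphi/2)\big)=4|z-z'|^2.
\end{align*}
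Also $\Phi(\theta z)=\theta^2\Phi(z)$ for $|\theta|=1$.

Let $f\in L^2_0(\pi)$ be a unit vector, and put $h:=\Phi(f)$ and $\eta:=\eta(f,\theta)$. Then
\[
\eta^2=2-2\re\big(\bar\theta\ip{Pf}f\big),\qquad\eta(h,\theta^2)\le2\eta,\qquad\Var_\pi(h)+|\pi(h)|^2=1.
\]
Applying Lemma \ref{lem:phase} to $(f,\theta)$ and to $(h,\theta^2)$, we find
\begin{align}
|1+\theta^n|^2\,\gamma_n&\le2n^2\eta^2,\label{eq:A}\\
|1+\theta^{2n}|^2\,\gamma_n\Var_\pi(h)&\le8n^2\eta^2,\label{eq:B}\\
|1-\theta^2|^2\,|\pi(h)|^2&\le4\eta^2.\label{eq:C}
\end{align}

We first prove (i). If $-1$ is in the spectrum, then $\rho=1$. Conversely, if $\rho=1$, the spectrum of $P$ on $L^2_0(\pi)$ contains a point $\theta$ of modulus one. This is a boundary point of the spectrum, hence an approximate eigenvalue. So there is a sequence of unit vectors $f\in L^2_0(\pi)$ along which $\eta\to0$. By \eqref{eq:A}, $\theta^n=-1$. Then \eqref{eq:B} gives $\Var_\pi(h)\to0$, so $|\pi(h)|\to1$, and \eqref{eq:C} gives $\theta^2=1$. As $\theta^n=-1$, we conclude that $\theta=-1$.

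Next we prove (ii), starting with $n=2$. Given a unit vector $f\in L^2_0(\pi)$, write $\ip{Pf}f=re^{it}$ with $r\ge0$. Take $\theta=e^{it}$ and $c:=\cos^2t$. Then $\eta^2=2(1-r)$, and \eqref{eq:A}--\eqref{eq:C} become
\begin{gather*}
c\,\gamma_2\le4(1-r),\qquad(1-2c)^2\gamma_2\Var_\pi(h)\le16(1-r),\\
(1-c)|\pi(h)|^2\le2(1-r).
\end{gather*}
If $c\ge1/8$, the first of these gives $\gamma_2\le32(1-r)$. If $c<1/8$, the other two and $\gamma_2\le2$ give
\[
\gamma_2=\gamma_2\Var_\pi(h)+\gamma_2|\pi(h)|^2\le\left(\frac{256}9+\frac{32}7\right)(1-r)\le34(1-r).
\]
Hence $w_1\le1-\gamma_2/34$. For general even $n$, this result for the kernel $P^{n/2}$ reads $w_{n/2}\le1-\gamma_n/34$. The bound in (ii) is trivial for $k<n/2$, and otherwise follows from \eqref{eq:power} with $n/2$ in place of $n$.

The last assertion was shown in the proof of Theorem \ref{thm:one}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
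Since $\rho^n\le w_n\le\|P^n-\Pi\|$, we have $w_n^{1/n}\to\rho$. By Theorem \ref{thm:key}, $b_n$ lies between $\max\{w_n,d_n\}$ and $3\max\{w_n,d_n\}$. This proves \eqref{eq:limsup}.

Under \eqref{eq:H}, $b_n^{1/n}\le\beta^{MH}<1$ for all large $n$. Conversely, suppose that $b_n^{1/n}\le r<1$ for $n\ge N$. Then $\C$ contains every $n\ge N$. Each of the finitely many remaining elements of $\C$ satisfies $b_n^{1/n}<1$, so $\beta^{MH}<1$.

Let $P$ be uniformly ergodic. If $\esssup e_n^*$ decays geometrically, so does $b_n$, by the last inequality of Theorem \ref{thm:key}. If $b_n$ decays geometrically, so does $\esssup e_n^*$, because $e_n^*\le e_n+d_n\le e_n+b_n$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Let $u:=(P^n-\Pi)g$ and $v:=(P^{*n}-\Pi)g$. These functions are real, and the left side of \eqref{eq:local} equals
\[
\|u\|_\pi^2+\|v\|_\pi^2=2\ip uv+\|u-v\|_\pi^2.
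\]
For the first term, $\ip uv=\ip{(P^{2n}-\Pi)g}g\le w_{2n}(K)\|g\|_\pi^2$. For the second, $|u-v|\le2Bg$, and $(Bg)^2\le D\cdot B(g^2)\le B(g^2)$. By the symmetry of $|a|\omega$,
\[
\|u-v\|_\pi^2\le4\int Dg^2\,d\pi\le4d_n(K)\|g\|_\pi^2.
\]
Theorem \ref{thm:key} now gives \eqref{eq:local}.

Clearly (iii) implies (ii). Assume (ii), and choose a small set $A\subseteq K$. Then \eqref{eq:local} with $\mu=\pi(\cdot\mid A)$ verifies condition (iii) of Theorem \ref{thm:known}, so (i) holds.

Finally, assume (i). By Theorem \ref{thm:known} and \eqref{eq:V}, $V_r\in L^1(\pi)$ for some $r<1$. Let $K_j:=\{V_r\le j\}$, for those $j$ for which this set has positive measure. Then $\pi(K_j)\to1$, and Theorem \ref{thm:key} gives $b_n(K_j)\le3jr^n$. This is (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
By the Perron-Frobenius theorem, $\rho<1$. Theorem \ref{thm:key} and \eqref{eq:L2TV} give
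\[
\rho^n\le w_n\le b_n\le3\pi_{min}^{-1/2}\|P^n-\Pi\|.
\]
So $b_n^{1/n}\ge\rho$ and $b_n^{1/n}\to\rho$, and \eqref{eq:H} follows from Theorem \ref{thm:conv}. A sequence that converges to its infimum attains its supremum, and this applies to $(b_n^{1/n})_{n\in\C}$.

For $n\in\C$ and $j\in\mathbb N$, \eqref{eq:L2TV} and \eqref{eq:one} yield
\[
e_{nj}(x)\le\pi_{min}^{-1/2}\,b_n^{\,j}\le\pi_{min}^{-1/2}\exp\big(-nj(1-b_n^{1/n})\big).
\]
The least $j$ for which the right side is at most $\epsilon$ gives the bound on $t_{mix}(\epsilon)$.
\end{proof}

\subsection{Examples}

The first two examples compare rates. The other three compare the hypotheses of our results with \eqref{eq:H}.

\begin{example}[Walk on a triangle]
Let $P(0,1)=P(1,2)=1$ and $P(2,0)=P(2,1)=1/2$, as in \citet[Example 5.1]{Choi20}. The non-trivial eigenvalues $(-1\pm i)/2$ both have fourth power $-1/4$. Hence $P^{n+4}-\Pi=-\frac14(P^n-\Pi)$, and \eqref{eq:var} gives $b_{n+4}=b_n/4$. Direct computation gives $(b_1,b_2,b_3,b_4)=(\frac32,\frac32,1,\frac14)$.

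Thus $b_n\le\frac32\,4^{-\lfloor n/4\rfloor}$ for all $n$. This proves the inequality left as an assumption in Proposition 5.1(4) of that paper, and so confirms the value $\beta^{MH}=(3/8)^{1/6}\approx0.849$. Theorem \ref{thm:one} with $n=4$ gives the exact rate $2^{-1/2}\approx0.707$.
\end{example}

\begin{example}[Walk on a hexagon]\label{ex:hexagon}
On $\mathbb Z/6\mathbb Z$, with $\vartheta=2\pi/6$, consider the doubly stochastic kernel
\[
P(x,y)=\frac16+\frac1{12}\cos(\vartheta(x+y))+\frac1{12}\big(\1_{\{y=x+1\}}-\1_{\{y=x-1\}}\big).
\]
On the span of $\cos\vartheta x$ and $\sin\vartheta x$, the operator $S-\Pi$ has eigenvalues $\pm1/4$, and $P-S$ is $\sqrt3/12$ times a quarter turn. On the orthogonal complement, $S-\Pi$ vanishes. The operator $L$ multiplies $e^{ij\vartheta x}$ by $(1-\cos j\vartheta)/6$. Therefore
\[
b_1=\max\Big\{\frac14+\frac1{12},\,\frac13\Big\}=\frac13<\frac14+\frac{\sqrt3}{12}=\|P-\Pi\|.
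\]
The rate $b_1$ is strictly better than the rate $\|P-\Pi\|$ given by the multiplicative reversiblization. In particular, the numerical radius in Theorem \ref{thm:key} cannot be replaced by the operator norm.
\end{example}

\begin{example}[Infinite winning streak]
On $\mathbb N_0$ with $\pi(x)=2^{-x-1}$, let $W(x,0)=W(x,x+1)=1/2$. This chain is uniformly ergodic. Its reversal is given by $W^*(0,\cdot)=\pi$ and $W^*(x,x-1)=1$ for $x\ge1$. For $x\ge2n$, the measure $W^n(x,\cdot)$ lives on $\{0,\dots,n-1\}\cup\{x+n\}$, whereas $W^{*n}(x,\cdot)=\delta_{x-n}$. Such states are absorbing for $M_1(W^n)$. Thus $\gamma_n=0$ for all $n$, and $\C=\emptyset$. The MH-spectral gap itself therefore cannot characterize geometric ergodicity.

Theorem \ref{thm:local} does apply, with $K=\{0\}$. Indeed $W^{*n}(0,\cdot)=\pi$, while $W^n(0,y)=\pi(y)$ for $y<n$ and $W^n(0,n)=2^{-n}$. This gives $b_n(K)=2^{-n-1}$ and $\chi^2(\delta_0W^n)=2^{-n}$, so \eqref{eq:local} is sharp up to a constant factor.
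\end{example}

\begin{example}[Reflected walk with restarts]\label{ex:mixture}
With the same $\pi$, let $Z$ be the reversible walk with $Z(x,x+1)=1/3$ and $Z(x,\max\{x-1,0\})=2/3$, and put $\kappa:=2\sqrt2/3$. Without its loop at $0$, $Z$ is unitarily equivalent to the Jacobi matrix with zero diagonal and off-diagonal entries $\kappa/2$, whose spectrum is $[-\kappa,\kappa]$. The loop is a positive perturbation of rank one, so it adds only the eigenvalue $1$. Hence $\|Z-\Pi\|=\kappa$.

Let $P=0.98Z+0.02W$. By \eqref{eq:L} and \eqref{eq:var}, $b_1$ is a convex function of the kernel for fixed $\pi$, and by Theorem \ref{thm:key} it never exceeds $3$. So $b_1\le0.98\kappa+0.06<1$, and Theorem \ref{thm:one} applies with $n=1$.

On the other hand, $P$ is uniformly ergodic, while $P^*$ moves down by at most one step at a time. Thus $\sup_xe_k^*(x)=1$ for every $k$, and \eqref{eq:H} fails by Theorem \ref{thm:conv}.
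\end{example}

\begin{example}[Reflected walk with a rotation]\label{ex:rotation}
Add to the walk $Z$ an angle $z\in\mathbb R/2\pi\mathbb Z$, which is uniform at stationarity. Let $\widetilde Z$ move $x$ according to $Z$ and keep $z$, except that $z$ is redrawn uniformly on the transition $0\to0$. Let $T$ rotate $z$ by one radian, and put
\[
P=\widetilde Z\,\big(\tfrac14I+\tfrac34T\big).
\]
This chain is $\phi$-irreducible and aperiodic. The kernel $\widetilde Z$ is reversible and commutes with $T$. On functions $f(x)e^{ijz}$ it acts as $Z$ if $j=0$, and as $Z$ without its loop otherwise. So $\|\widetilde Z-\Pi\|=\kappa$. Both $P^2$ and $P^{*2}$ dominate $\widetilde Z^2/16$, whence $\gamma_2\ge(1-\kappa^2)/16>0$ by \eqref{eq:Dir}. Theorem \ref{thm:first} therefore applies.

Yet $\C=\emptyset$. To see this, fix $n$ and let $F(x,z)=f(x)e^{ijz}$, where $j\ne0$ and $f\ge0$ is a unit vector supported on $\{x>n\}$. From such states no redraw occurs within $n$ steps, so that $P^n\wedge P^{*n}=4^{-n}\widetilde Z^n$ and $D=1-4^{-n}$ there. Hence
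\[
\ip{M_1(P^n)F}F\ge1-4^{-n},\qquad\ip{SF}F=\ip{Z^nf}f\,\re\big[(\tfrac14+\tfrac34e^{ij})^n\big].
\]
Taking $f$ proportional to $2^{x/2}$ on a long interval makes $\ip{Z^nf}f$ arbitrarily close to $\kappa^n$. The points $\frac14+\frac34e^{ij}$ are dense in a circle that surrounds the origin at distance at least $1/2$. So the infimum over $j$ of the real part above is at most $-2^{-n}$. Since $M_2(P^n)=2S-M_1(P^n)$ and $\kappa>1/2$, we obtain
\[
\lambda(M_2(P^n))\le-2(\kappa/2)^n-1+4^{-n}<-1\qquad\text{for every }n.
\]
\end{example}

\end{document}
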